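# MINIMAX RATES FOR NONPARAMETRIC ERRORS-IN-VARIABLES REGRESSION WITH A VALIDATION SAMPLE OF ARBITRARY SIZE

Claude

*Autonomous unpublished manuscript*

*Abstract:* A compactly supported regression function of Sobolev smoothness $s$ is estimated from $N$ observations of a response and a surrogate covariate, together with $n$ independent validation pairs. The true covariate is an unknown $\beta$-Hölder function of the surrogate, with sufficiently wide range, plus a bounded independent error whose unknown law is ordinary smooth of order $a$. For $s,\beta\ge1$ and $a>3/2$, and with heteroscedastic responses allowed, we show that the minimax mean integrated squared error is of exact order $N^{-2s/(2s+2a+1)}+n^{-\kappa}$ for all $N$ and $n$, where $\kappa$ is explicit. A validation sample of smaller order than $N$ can be used without loss of rate if and only if $\beta>s+a$. In that range $\kappa$ depends on whether the calibration function has slope bounded away from zero. The upper bounds use known smoothness indices, allow the error characteristic function to have zeros, and hold whenever $a>1/2$ and $s+a>5/2$. When $N\ge n^2$, adaptation to both $s$ and $\beta$ is in general impossible.

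*Key words and phrases:* Berkson error, measurement error, minimax rate, nonharmonic Fourier series, validation data.

## 1. Introduction

When a covariate is costly to measure, it is common to record a surrogate for many subjects and the exact value for a few. Carroll et al. (2006) review the resulting errors-in-variables (EV) methods. A basic design question is how many exact measurements are needed. We answer it, at the level of rates, for a nonparametric regression model.

Let the primary sample $\mathcal S=\{(Y_i,\tilde t_i)\}_{i=1}^N$ and the validation sample $\mathcal V=\{(t_j,\tilde t_j)\}_{j=N+1}^{N+n}$ be independent i.i.d. samples from
$$Y=m(t)+\varepsilon,\qquad t=U(\tilde t)+\eta, \tag{1.1}$$
where $\eta$ is centered and independent of $\tilde t$. The regression function $m$, the calibration function $U$ and the law of $\eta$ are all unknown. Du, Zou and Wang (2011) studied this model by combining local linear fits with the trigonometric series of Delaigle, Hall and Qiu (2006). They assume that $N=O(n)$, that $U$ is twice continuously differentiable, and that the Fourier coefficients of the error law are of exact order $l^{-a}$. For $m$ of Hölder order $s_0>2$, their Theorem 2 bounds the mean integrated squared error (MISE) by a quantity that is at best of order $N^{-s_0/(s_0+2a+1)}$. They give no lower bound, and the case $n=o(N)$ is excluded.

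Several related problems have since been studied. Yin and Liu (2017) treat validation data by orthogonal series. Since $E[Y|\tilde t]=E[m(t)|\tilde t]$, model (1.1) is also a two-sample instrumental regression, for which rates in $N$ go back to Hall and Horowitz (2005) and Chen and Reiss (2011). The two-sample method of Kim et al. (2025) is nearly optimal when $n$ is at least of order $N$. The guarantee of Meunier et al. (2024) needs larger $n$, and they point out that lower bounds involving both sample sizes are largely missing. Such bounds are known in density deconvolution when the errors themselves are sampled (Neumann (1997); Johannes and Schwarz (2013)), but no function $U$ has to be learned there. Regression on an estimated covariate, without deconvolution, is analyzed by Mammen, Rothe and Schienle (2012) and Wu et al. (2026). The latter leave minimax lower bounds open.

We determine the minimax rate in (1.1) in both sample sizes, with no logarithmic gap. Let $m$ have Sobolev order $s\ge1$ and $U$ have Hölder order $\beta\ge1$, and put $r=s+a$ and $\gamma=\max(\beta,r)$. Define
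$$\kappa_0=\frac{2s}{2r-1}\cdot\frac{2\gamma-1}{2\gamma+1},\qquad \kappa_1=\min\Big\{\frac{2(\gamma-a)}{2\gamma+1},\ \frac sa\Big\}. \tag{1.2}$$
Under the support and boundedness conditions of Section 2.3, and for $a>3/2$, the minimax MISE is of order
$$N^{-2s/(2r+1)}+n^{-\kappa}.$$
Here $\kappa=\kappa_0$ for general $U$, and $\kappa=\kappa_1$ if $U$ is increasing with slope bounded away from zero. For $\beta\le r$ both exponents equal $2s/(2r+1)$, so a Lipschitz, nonmonotone $U$ costs no more than one with $r$ derivatives. For $\beta>r$ we have $2s/(2r+1)<\kappa_0<\kappa_1$. The lower bound in $n$ uses heteroscedastic responses, which our conditions allow.

Section 2 constructs the estimator and states the results. Section 3 evaluates the required validation size in an example, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2. Methodology

Put $M(z)=E\,m(z+\eta)$ and $\varphi(\omega)=Ee^{i\omega\eta}$. With $F^{\rm ft}(\omega)=\int F(x)e^{-i\omega x}dx$, we have
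$$E[Y|\tilde t]=M(U(\tilde t)),\qquad M^{\rm ft}=m^{\rm ft}\varphi .$$
Like Du, Zou and Wang (2011), we estimate $M$ first and then invert the second relation. Both steps are carried out differently here.

Throughout, $s\ge1$, $a>1/2$, $r=s+a>5/2$, $\beta\ge1$ and $L\ge1$ are known. So is a compact interval $\mathcal H$, and $\mathcal H^+$ denotes the set of points within distance $1/L$ of it. Let $\Omega=[-\pi,\pi]$. We write $\|\cdot\|$ for the norm of $L^2[0,1]$, and
$$\|F\|_\rho^2=\frac1{2\pi}\int(1+|\omega|)^{2\rho}|F^{\rm ft}(\omega)|^2d\omega$$
for the norm of the Sobolev space $H^\rho(\mathbb R)$. The norm of $C^\beta[0,1]$ is the maximum of the uniform norms of the derivatives of order less than $\beta$ and the Hölder constant, of order $\beta-\lceil\beta\rceil+1$, of the last of them. Thus $\beta=1$ means Lipschitz. Set
$$\mathcal M=\{F:\|F\|_r\le L^2,\ F=0\text{ off }\mathcal H\},$$
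$$\mathcal U_0=\{V:\|V\|_{C^\beta}\le L,\ V([0,1])\supseteq\mathcal H^+\},$$
$$\mathcal U_1=\{V\in\mathcal U_0: V(w)-V(w')\ge(w-w')/L\text{ for }w>w'\}.$$
Below, $(\mathcal U,\kappa)$ stands for either $(\mathcal U_0,\kappa_0)$ or $(\mathcal U_1,\kappa_1)$.

### 2.1. Estimating $M(z)$

Split $\mathcal V$ into three parts $\mathcal V_1,\mathcal V_2,\mathcal V_3$, each of size at least $\lfloor n/3\rfloor$. Let
$$\delta_n=n^{-\beta/(2\beta+1)},\qquad \tau_N=N^{-r/(2r+1)}.$$
Applied to $\mathcal V_1$, Lemma 1 of the Appendix gives a pilot estimator $\widetilde U\in\mathcal U$ with error of order $\delta_n$. There are now two cases.

*Case $\beta\le r$.* The pilot may be too inaccurate to substitute for $U$, so we correct its error to first order. Let $K=\lceil\min(N,n)^{1/(2r+1)}\rceil$, and define a measure on $[-L,L]$ by $\Lambda(A)=|A|+|\widetilde U^{-1}(A)|$. Using its quantiles, cut $[-L,L]$ at $O(K)$ points so that each resulting open interval has $\Lambda$-measure at most $1/K$.

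Let $\mathcal T$ be the space of functions $P\circ\widetilde U$, where $P$ is a polynomial of degree less than $r$ on each open interval and is arbitrary at the cut points. Let $\Psi$ be the vector formed by an orthonormal basis of $\mathcal T$ in $L^2[0,1]$. Its length is $O(K)$. With $\widetilde U_j=\widetilde U(\tilde t_j)$, put
$$\widehat TF=\frac1{|\mathcal V_2|}\sum_{j\in\mathcal V_2}\Psi(\tilde t_j)\{F(\widetilde U_j)+F'(\widetilde U_j)(t_j-\widetilde U_j)\},\qquad \widehat y=\frac1N\sum_{i=1}^N\Psi(\tilde t_i)Y_i,$$
and take
$$\widehat M\in\arg\min_{F\in\mathcal M}|\widehat TF-\widehat y|. \tag{2.1}$$

*Case $\beta>r$.* Apply Lemma 1 to $\mathcal S$ and the class $\{F\circ V:F\in\mathcal M,V\in\mathcal U\}$ to get an estimator $\widetilde g$ of $M\circ U$. Then take
$$(\widehat M,\widehat U)\in\arg\min_{F\in\mathcal M,\,V\in\mathcal U}\Big\{\frac{\|F\circ V-\widetilde g\|}{\tau_N}+\frac{\|V-\widetilde U\|}{\delta_n}\Big\}. \tag{2.2}$$
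Both minima exist by compactness, and we use measurable selections.

**Remark 1.** Taylor corrections have a long history in regression calibration (Carroll and Stefanski (1990)). Wu et al. (2026) develop debiased estimators for regression on estimated covariates. The partition adapted to $\Lambda$ follows Birman and Solomyak (1967), and it removes any need for $U(\tilde t)$ to have a bounded density. Estimation of the composition $M\circ U$ itself is studied by Juditsky, Lepski and Tsybakov (2009), whereas we must recover its outer factor.

### 2.2. Estimating $m(z)$

Let $\bar c$ be the average of $t_j-\widetilde U_j$ over $\mathcal V_2$, and put
$$\widehat\varphi(\omega)=\frac1{|\mathcal V_3|}\sum_{j\in\mathcal V_3}\exp\{i\omega(t_j-\widetilde U_j-\bar c)\}.$$
Since $\varphi$ may vanish at or near the integers, we let the data choose the frequencies. Let $I_l=[l-1/5,l+1/5]$ and $q=\lceil n^{\kappa/(2s)}\rceil$. For $|l|\le q$, let $\lambda_l$ be the smallest maximizer of $|\widehat\varphi|$ on $I_l$, and set
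$$\widehat c_l=\frac{\widehat M^{\rm ft}(\lambda_l)}{\widehat\varphi(\lambda_l)}\,I\{|\widehat\varphi(\lambda_l)|\ge n^{-1/2}\}.$$
For $|l|>q$, set $\lambda_l=l$ and $\widehat c_l=0$. By Kadec's theorem, stated as (F5) in the Appendix, exactly one $\widetilde m\in L^2(\Omega)$ satisfies $\widetilde m^{\rm ft}(\lambda_l)=\widehat c_l$ for all $l$. Our estimator $\widehat m$ is the projection of the real part of $\widetilde m$ onto the ball of radius $L$ in $L^2(\Omega)$.

**Remark 2.** The threshold $n^{-1/2}$ is due to Neumann (1997). Zeros of a known $\varphi$ are treated by Hall and Meister (2007), Meister (2008) and Belomestny and Goldenshluger (2021). In particular, the idea that support or decay restrictions compensate for such zeros comes from this literature.

### 2.3. Main results

We use the following conditions.

(A1) The surrogate $\tilde t$ has a density $f_{\tilde t}$ on $[0,1]$ with $1/L\le f_{\tilde t}\le L$.

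(A2) The error $\eta$ is independent of $\tilde t$, $E\eta=0$ and $|\eta|\le L$. Also $E[\varepsilon|t,\tilde t]=0$ and $E[\varepsilon^2|t,\tilde t]\le L$.

(A3) $\|m\|_s\le L$, $m$ vanishes outside $\Omega$, and $M$ vanishes outside $\mathcal H$.

(A4) $|\varphi(\omega)|\le L(1+|\omega|)^{-a}$ for all $\omega$, and $\max_{I_l}|\varphi|\ge L^{-1}(1+|l|)^{-a}$ for all integers $l$.

For $i=0,1$, let $\mathcal P_i=\mathcal P_i(s,\beta)$ be the class of models (1.1) that satisfy (A1)–(A4) and have $U\in\mathcal U_i$. Constants $c,C>0$ depend only on $s,a,\beta,L$ and $\mathcal H$.

**Remark 3.** The requirement that the range of $U$ cover the support of $M$, with a margin, is our identifiability condition. No smoothness of $f_{\tilde t}$ is needed. Condition (A4) holds for uniform errors ($a=1$) and triangular errors ($a=2$), whose characteristic functions have infinitely many zeros. The coefficient condition of Du, Zou and Wang (2011) fails for the uniform law on $[-1,1]$ used in their simulations.

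The inversion step needs the error of $\widehat M$ in the norm $\|\cdot\|_a$, so we begin there.

**Theorem 1.** *For $i=0,1$ and all $N,n$, the estimator built with $\mathcal U_i$ satisfies*
$$\sup_{\mathcal P_i}E\|\widehat M-M\|_a^2\le C\big(N^{-2s/(2r+1)}+n^{-\kappa_i}\big).$$

**Theorem 2.** *For $i=0,1$ and all $N,n$, the estimator built with $(\mathcal U_i,\kappa_i)$ satisfies*
$$\sup_{\mathcal P_i}\int_\Omega E[\widehat m(z)-m(z)]^2dz\le C\big(N^{-2s/(2r+1)}+n^{-\kappa_i}\big).$$

Let $R_i(N,n)$ be the infimum of the left side over all estimators of $m$.

**Theorem 3.** *Suppose that $\mathcal H\supseteq[-1,1]$ and that $L$ exceeds a constant depending on $s,a,\beta,\mathcal H$. For $i=0,1$ and all $N,n$, the following hold.*

(a) *$R_i(N,n)\ge cN^{-2s/(2r+1)}$. This remains true if $U$ and the law of $\eta$ are known and $\varepsilon$ is standard normal and independent of $(t,\tilde t)$.*

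(b) *If $a>3/2$, then $R_i(N,n)\ge cn^{-\kappa_i}$. This remains true if $Y$ takes two values and is independent of $\tilde t$ given $t$.*

**Corollary 1.** *Under the assumptions of Theorem 3(b),*
$$R_i(N,n)\asymp N^{-2s/(2r+1)}+n^{-\kappa_i}.$$
*The rate $N^{-2s/(2r+1)}$ is therefore attainable if and only if $n$ is at least of order $N^{\vartheta_i}$, where $\vartheta_i=2s/\{(2r+1)\kappa_i\}$. We have $\vartheta_0=\vartheta_1=1$ for $\beta\le r$, and $\vartheta_1<\vartheta_0<1$ for $\beta>r$.*

**Remark 4.** If $N=O(n)$, Theorems 2 and 3(a) give the minimax rate $N^{-2s/(2r+1)}$ for every admissible $a$, also under independent normal errors. A compactly supported function of Hölder order $s_0$ lies in $H^s$ for every $s<s_0$, and our exponent exceeds that of Du, Zou and Wang (2011) once $s>s_0/2$. This particular gain is modest, since squaring the tail bound in their proof points to the same form of exponent. The main additions are the treatment of $n=o(N)$, the lower bounds, and the weaker smoothness and nonvanishing conditions. Their Condition (C8) makes $\sum_l l^2|\varphi(l)|^2$ finite, so it already forces $a>3/2$.

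**Remark 5.** In $\kappa_1$, the term $2(\gamma-a)/(2\gamma+1)$ is the cost of not knowing $U$. The term $s/a$ is the cost of not knowing the error law, familiar from Neumann (1997). The smaller exponent $\kappa_0$ arises because a nearly flat $U$ compresses its own estimation error into high frequencies of $M$, which the inversion amplifies.

### 2.4. Smoothing parameters and adaptation

Our choices of $K$, $q$ and the classes depend on $s$ and $\beta$. When the primary sample is much the larger, no data-driven rule can remove this dependence in general. The reason is that a small oscillation of $E[Y|\tilde t]$ may belong either to $m$ or to $U$.

**Theorem 4.** *Let $a>3/2$, $\beta>r+s/(2a)$ and $\mathcal H\supseteq[-1,1]$, and let $L$ be sufficiently large. For all $N,n$, every estimator has maximal MISE at least $cn^{-s/r}$ over $\mathcal P_1(s,\beta)\cup\mathcal P_1(\beta-a,r)$. If $N\ge n^2$, the minimax MISE over each of these two classes separately is $O(n^{-\kappa'})$ for some $\kappa'>s/r$.*

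## 3. A Numerical Illustration of the Rates

Take $s=3$ and $a=2$, so that $r=5$ and the best possible rate in $N$ is $N^{-6/11}$. Table 1 evaluates (1.2) and Corollary 1. For $\beta=10$, a validation sample of order about $N^{0.72}$ is necessary and sufficient when the slope of $U$ is bounded below. Without that restriction the required order is about $N^{0.90}$.

Table 1. Exponents for $s=3$ and $a=2$.

| $\beta$ | $\kappa_0$ | $\kappa_1$ | $\vartheta_0$ | $\vartheta_1$ |
|---|---|---|---|---|
| $1\le\beta\le5$ | 6/11 | 6/11 | 1 | 1 |
| 7 | 26/45 | 2/3 | 0.944 | 0.818 |
| 10 | 38/63 | 16/21 | 0.904 | 0.716 |
| limit as $\beta\to\infty$ | 2/3 | 1 | 0.818 | 0.545 |

## 4. Discussion

Two cases with $n=o(N)$ are not settled here. If $a\le3/2$, the error law has infinite Fisher information for location, and Theorem 2 may not be sharp. If $\varepsilon$ is assumed independent of $(t,\tilde t)$, the higher conditional moments of $Y$ carry further information about $m$. Theorem 2 still applies to that submodel, but we do not claim Theorem 3(b) for it.

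The estimator is designed to establish rates, and it searches over large function classes. A fast algorithm with the same guarantees would be useful.

## Appendix: Proofs of Theorems

The estimators are bounded, so in the upper bounds we may assume that $N$ and $n$ are large. Conditions (A3) and (A4) give $M\in\mathcal M$. Since $r>5/2$, members of $\mathcal M$ have two uniformly bounded derivatives. We use the following standard facts.

(F1) In the uniform norm, $\mathcal U$ and $\mathcal M$ have $\epsilon$-nets of log-cardinality at most $C\epsilon^{-1/\beta}$ and $C\epsilon^{-1/r}$, respectively (Kolmogorov and Tikhomirov (1959); Birman and Solomyak (1967)).

(F2) On an interval $I$ with $|I|\le1$, any $F\in H^r$ is uniformly within $C|I|^{r-1/2}|F|_{r,I}$ of a polynomial of degree less than $r$. Here $|F|_{r,I}$ is the Sobolev–Slobodeckij seminorm, and $\sum_I|F|_{r,I}^2\le C\|F\|_r^2$ over disjoint intervals (Birman and Solomyak (1967)).

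(F3) For $0<\rho<\rho'$, $\|e\|_{H^\rho[0,1]}\le C\|e\|^{1-\rho/\rho'}\|e\|_X^{\rho/\rho'}$, where $X$ is $H^{\rho'}[0,1]$ or $C^{\rho'}[0,1]$. For $a>1/2$, $H^a[0,1]$ is an algebra (Triebel (1983)).

(F4) If $\beta>1$, $\|V\|_{C^\beta}\le L$, $V'\ge1/L$ and $0\le\rho<\beta$, then $\|F\circ V\|_{H^\rho[0,1]}$ and $\|F\|_{H^\rho(V([0,1]))}$ are equivalent, uniformly in $V$. This follows from the chain rule and a change of variables in the seminorm.

(F5) If $\lambda_l\in I_l$ for all $l$, then $F\mapsto(F^{\rm ft}(\lambda_l))_l$ is an isomorphism from $L^2(\Omega)$ onto $\ell^2$. Its norm and that of its inverse are bounded by an absolute constant (Kadec (1964); Young (2001, Chapter 1)).

(F6) Let $P_\sigma$, $\sigma\in\{-1,1\}^J$, be laws of the data with regression functions $\bar m+\sum_j\sigma_jh_j$, where the $h_j$ are orthogonal in $L^2(\Omega)$. Suppose the squared Hellinger distance is at most 1 between neighbors, that is, sign vectors differing in one coordinate. Then every estimator has maximal MISE at least $c\sum_j\|h_j\|_0^2$ (Assouad's lemma; Tsybakov (2009, Theorem 2.12)).

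The first lemma is a median-of-means tournament of the kind developed by Lugosi and Mendelson (2020), with the selection rule of Birgé (2006).

**Lemma 1.** *Let $\mathcal G$ be a uniformly bounded class of functions on $[0,1]$ with uniform $\epsilon$-nets of log-cardinality at most $C\epsilon^{-1/\rho}$. Suppose we observe $\nu$ independent copies of $(Z,\tilde t)$, where (A1) holds, $E[Z|\tilde t]=g(\tilde t)$ with $g\in\mathcal G$, and $E[Z^2|\tilde t]\le C$. Then some estimator $\widetilde g\in\mathcal G$ satisfies*
$$P\big(\|\widetilde g-g\|>C\nu^{-\rho/(2\rho+1)}\big)\le C/\nu.$$

**Proof.** Let $\epsilon=\nu^{-\rho/(2\rho+1)}$ and take such a net $\mathcal G_\epsilon\subset\mathcal G$. Let $Q$ be the least odd integer exceeding $\max(16\log|\mathcal G_\epsilon|,\nu\epsilon^2)$, so that $Q\le C\nu\epsilon^2$. Form $Q$ blocks of size $\lfloor\nu/Q\rfloor$.

Say that $f$ beats $h$ if the residual sum of squares of $f$ is at most that of $h$ on a majority of blocks. Of any two functions, at least one beats the other. Let $\widetilde g$ minimize over $\mathcal G_\epsilon$ the quantity
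$$d(h)=\max\{\|f-h\|:f\in\mathcal G_\epsilon\text{ beats }h\}.$$

Fix $g_0\in\mathcal G_\epsilon$ uniformly within $\epsilon$ of $g$, and let $x=\|f-g_0\|\ge C_1\epsilon$ with $C_1$ large. The variable $(Z-f)^2-(Z-g_0)^2=(g_0-f)(2Z-f-g_0)$ has mean at least $cx^2$ and variance at most $Cx^2$. By Chebyshev's inequality, its sum over a block is nonpositive with probability at most $CQ/(\nu x^2)\le1/4$. By Hoeffding's inequality, $f$ beats $g_0$ with probability at most $e^{-Q/8}$.

A union bound gives $d(g_0)\le C_1\epsilon$ with probability at least $1-e^{-Q/16}\ge1-C/\nu$. On that event, $\|\widetilde g-g_0\|\le\max\{d(\widetilde g),d(g_0)\}\le C_1\epsilon$. ∎

**Lemma 2.** *Each $V\in\mathcal U_0$ has a strictly monotone right inverse $w:\mathcal H^+\to[0,1]$, and*
$$\int_{\mathcal H^+}e(w(z))^2dz\le L\|e\|^2 \tag{A.1}$$
*for every Borel function $e$. If $e$ is continuously differentiable and $h>0$, then*
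$$\int_{\{z:\,z,z+h\in\mathcal H^+\}}\{e(w(z+h))-e(w(z))\}^2dz\le4h\|e\|\,\|e'\|. \tag{A.2}$$

**Proof.** Choose $w_-$ and $w_+$ at which $V$ equals the left and right endpoints of $\mathcal H^+$. After reflecting $[0,1]$ if necessary, $w_-<w_+$. The first passage point $w(z)=\min\{x\ge w_-:V(x)=z\}$ is strictly increasing, by the intermediate value theorem. Since $\{z:w(z)\in A\}\subseteq V(A)$ and $|V(A)|\le L|A|$, we get (A.1).

For real $x,y$ we have $(x-y)^2\le2\big|x|x|-y|y|\big|$. Hence the integrand in (A.2) is at most $4\int_{w(z)}^{w(z+h)}|ee'|$. By monotonicity, each point of $[0,1]$ lies in $(w(z),w(z+h))$ for a set of $z$ of diameter at most $h$. Fubini's theorem and the Cauchy–Schwarz inequality give (A.2). ∎

**Lemma 3.** *Let $\beta>r$, $F\in\mathcal M$, $V\in\mathcal U_0$ and $0<\tau,\delta\le1$. If $\|F\circ V-M\circ U\|\le C\tau$ and $\|V-U\|\le C\delta$, then*
$$\|F-M\|_a^2\le C\big\{\tau^{2s/r}+(\delta^{2-1/\beta})^{2s/(2r-1)}\big\}.$$
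*If $U,V\in\mathcal U_1$, the last term can be replaced by $\delta^{2-2a/\beta}$.*

**Proof.** Put $D=F-M$ and $\Delta=U-V$. Then $D\circ V=e_1+e_2$, where
$$e_1=F\circ V-M\circ U,\qquad e_2=M\circ U-M\circ V .$$
We have $|e_2|\le C|\Delta|$ and $|e_2'|\le C(|\Delta|+|\Delta'|)$. By (F3), $\|e_2\|\,\|e_2'\|\le C\delta_*$, where $\delta_*=\delta^{2-1/\beta}$.

On $\mathcal H^+$, $D=e_1\circ w+e_2\circ w$, and $D$ vanishes off $\mathcal H$. Lemma 2 therefore gives $\|D\|_0^2\le C(\tau^2+\delta^2)$ and
$$\|D(\cdot+h)-D\|_0^2\le C(\tau^2+h\delta_*),\qquad 0<h\le1/L.$$
Take $h=1/x$ with $x\in\{L,2L,4L,\dots\}$. For $x\le|\omega|<2x$, $|e^{i\omega h}-1|$ is bounded away from zero. Using also $\|D\|_r\le C$, we obtain
$$\int_{x\le|\omega|<2x}|D^{\rm ft}|^2\le C\min(x^{-2r},\tau^2)+C\min(x^{-2r},\delta_*/x).$$
Multiply by $x^{2a}$ and sum over $x$. Since $a>1/2$, each of the two sums is geometric on both sides of the point where the arguments of its minimum are equal. They are at most $C\tau^{2s/r}$ and $C\delta_*^{2s/(2r-1)}$. The frequencies $|\omega|<L$ contribute at most $C(\tau^2+\delta^2)$, which is smaller. This proves the first claim.

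Now let $U,V\in\mathcal U_1$. By (F4), $\|e_1\|_{H^r[0,1]}\le C$, so (F3) gives $\|e_1\|_{H^a[0,1]}\le C\tau^{s/r}$. Next,
$$e_2=\Delta\int_0^1M'\circ(V+x\Delta)\,dx .$$
Each $V+x\Delta$ satisfies the hypotheses of (F4), and $\|M'\|_a\le\|M\|_r$ because $s\ge1$. By (F3),
$$\|e_2\|_{H^a[0,1]}\le C\|\Delta\|_{H^a[0,1]}\le C\delta^{1-a/\beta}.$$
Finally, the support of $D$ is at distance at least $1/L$ from the complement of $\mathcal H^+$. Hence $\|D\|_a\le C\|D\|_{H^a(\mathcal H^+)}\le C\|e_1+e_2\|_{H^a[0,1]}$, by (F4). ∎

**Proof of Theorem 1.** Put $D=\widehat M-M$ and $\Delta=U-\widetilde U$. By (F1) and Lemma 1, the event $\mathcal E=\{\|\Delta\|\le C\delta_n\}$ has probability at least $1-C/n$. Since $\|D\|_r\le2L^2$ and $\kappa<1$, events of probability $O(N^{-1}+n^{-1})$ can be ignored.

*Case $\beta>r$.* Members of $\mathcal M$ are uniformly Lipschitz. By (F1), the class of compositions therefore satisfies the entropy condition of Lemma 1 with $\rho=r$. So $\|\widetilde g-M\circ U\|\le C\tau_N$ with probability at least $1-C/N$. On the intersection of this event with $\mathcal E$, the criterion in (2.2) is at most $C$ at $(M,U)$, and hence also at $(\widehat M,\widehat U)$. Lemma 3, with $\tau=\tau_N$ and $\delta=\delta_n$, gives the result.

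*Case $\beta\le r$.* Condition on $\mathcal V_1$, suppose that $\mathcal E$ holds, and let $\nu=\min(N,n)$. The conditional means of $\widehat TF$ and $\widehat y$ are
$$TF=\int_0^1\Psi\{F\circ\widetilde U+(F'\circ\widetilde U)\Delta\}f_{\tilde t},\qquad y=\int_0^1\Psi\,(M\circ U)f_{\tilde t}.$$
Taylor's theorem and Bessel's inequality give $|TM-y|\le C\|\Delta^2\|$. As $\Delta$ is bounded and Lipschitz, $\|\Delta\|_\infty\le C\|\Delta\|^{2/3}$. Thus $|TM-y|\le C\|\Delta\|^{5/3}$.

For bounded $x-z$, the map $F\mapsto F(z)+F'(z)(x-z)$ is a uniformly bounded linear functional on $H^r$. Each coordinate of $\widehat T-T$ is thus a centered average of independent elements of a Hilbert space, with expected squared norm at most $C/n$. Likewise, each coordinate of $\widehat y$ has variance at most $C/N$. Summing over the $O(K)$ coordinates shows that
$$\Xi=\sup_{\|F\|_r\le1}|(\widehat T-T)F|+|\widehat y-y|\quad\text{satisfies}\quad E[\Xi^2|\mathcal V_1]\le CK/\nu .$$
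By (2.1), $|\widehat TD|\le2|\widehat TM-\widehat y|$. Therefore
$$|TD|\le C(\Xi+\|\Delta\|^{5/3}). \tag{A.3}$$

Each interval $I$ of the partition has $|I|\le1/K$ and $|\widetilde U^{-1}(I)|\le1/K$. By (F2), some $\psi=\mathbf b^\top\Psi\in\mathcal T$ satisfies
$$\|\psi-D\circ\widetilde U\|^2\le C\sum_IK^{-1}K^{1-2r}|D|_{r,I}^2\le CK^{-2r}.$$
Since $|\mathbf b|=\|\psi\|$,
$$\begin{aligned}L^{-1}\|\psi\|^2&\le\int\psi^2f_{\tilde t}=\mathbf b^\top TD+\int\psi\{\psi-D\circ\widetilde U-(D'\circ\widetilde U)\Delta\}f_{\tilde t}\\&\le C\|\psi\|\big(|TD|+K^{-r}+\|D'\|_\infty\|\Delta\|\big).\end{aligned}$$
By (A.1), $\|D\|_0^2\le L\|D\circ\widetilde U\|^2$. Splitting the Fourier integral of $D'$ at a suitable frequency gives
$$\|D'\|_\infty\le C\|D\|_0^{1-3/(2r)}\|D\|_r^{3/(2r)}\le C\|D\|_0^{2/5}.$$
Consequently $\|D\|_0\le C(|TD|+K^{-r}+\|D\|_0^{2/5}\|\Delta\|)$. Young's inequality and (A.3) yield
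$$\|D\|_0\le C(\Xi+K^{-r}+\|\Delta\|^{5/3}).$$
On $\mathcal E$, $\|\Delta\|^{10/3}\le Cn^{-10/9}$, because $\beta\ge1$. Hence $E\|D\|_0^2\le C\nu^{-2r/(2r+1)}$. The inequality $\|D\|_a\le\|D\|_0^{s/r}\|D\|_r^{a/r}$ and Jensen's inequality now give $E\|D\|_a^2\le C\nu^{-2s/(2r+1)}$, as required. ∎

**Proof of Theorem 2.** Keep the notation $D$, $\Delta$ and $\mathcal E$. Let $\mathcal F$ be generated by $\mathcal S,\mathcal V_1,\mathcal V_2$. Given $\mathcal F$, the residuals in $\mathcal V_3$ are bounded i.i.d. variables $\eta_j+\zeta_j$, where $\zeta_j=\Delta(\tilde t_j)-\bar c$ is independent of $\eta_j$. So
$$E[\widehat\varphi|\mathcal F]=\varphi\chi,\qquad\text{where }\chi(\omega)=E[e^{i\omega\zeta_j}|\mathcal F].$$

Put $\mu=E[\zeta_j|\mathcal F]$. Given $\mathcal V_1$, it is a centered average of bounded variables. Thus $E\mu^2\le C/n$ and, by Hoeffding's inequality, $P(|\mu|>\delta_n)\le C/n$. Since $\widehat m$ is bounded in $L^2(\Omega)$, it suffices to work on $\mathcal E\cap\{|\mu|\le\delta_n\}$. There $E[\zeta_j^2|\mathcal F]\le C\delta_n^2$, so
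$$\epsilon_l:=\sup_{I_l}|\chi-1|\le(1+|l|)|\mu|+C(1+|l|)^2\delta_n^2. \tag{A.4}$$
We have $\kappa/(2s)<\beta/(2\beta+1)$. Indeed, the left side is $1/(2r+1)<1/3$ if $\beta\le r$, and is at most $(\beta-a)/(2\beta+1)$ otherwise. Hence $q\delta_n\to0$, and $\epsilon_l\le1/2$ for all $|l|\le q$ once $n$ is large.

Fix $|l|\le q$ and define
$$Z_l=\sup_{I_l}|\widehat\varphi-\varphi\chi|,\qquad W_l=1+\sqrt nZ_l,\qquad \rho_l=\frac{(1+|l|)^{-a}}{2L}.$$
For $p=2,4$ we have $\sup_{I_l}|G|^p\le C\int_{I_l}(|G|^p+|G'|^p)$. As the residuals are bounded, this gives $E[W_l^4|\mathcal F]\le C$. By (A4) and the choice of $\lambda_l$, the number $x_l=|\widehat\varphi(\lambda_l)|$ satisfies $\rho_l\le x_l+Z_l$. Also $|\varphi(\lambda_l)|\le C\rho_l$. Put $\pi_l=\min\{1,1/(\sqrt n\rho_l)\}$.

If $x_l\ge n^{-1/2}$, then $1/x_l\le W_l/\rho_l$ and $Z_l/x_l\le W_l^2\pi_l$. In this case we use the identity
$$\widehat c_l-m^{\rm ft}(\lambda_l)=\frac{D^{\rm ft}+m^{\rm ft}\varphi(1-\chi)+m^{\rm ft}(\varphi\chi-\widehat\varphi)}{\widehat\varphi}(\lambda_l).$$
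If $x_l<n^{-1/2}$, then $\widehat c_l=0$ and $\sqrt n\rho_l\le W_l$, so that $1\le W_l\pi_l$. Writing $[F]_l=\sup_{I_l}|F^{\rm ft}|$, we obtain in both cases
$$|\widehat c_l-m^{\rm ft}(\lambda_l)|\le CW_l^2\big\{(1+|l|)^a[D]_l+(\epsilon_l+\pi_l)[m]_l\big\}. \tag{A.5}$$

For $F$ supported in a fixed compact set, the supremum inequality above with $p=2$ gives
$$\sum_l(1+|l|)^{2\rho}[F]_l^2\le C(\|F\|_\rho^2+\|xF\|_\rho^2)\le C\|F\|_\rho^2. \tag{A.6}$$
Since $\kappa\le\min(1,s/a)$,
$$\pi_l^2\le C\{(1+|l|)^{2a}/n\}^{\kappa}\le Cn^{-\kappa}(1+|l|)^{2s}.$$
By (A.4), (A.6) and $s\ge1$,
$$\sum_{|l|\le q}\epsilon_l^2[m]_l^2\le C\mu^2+C\delta_n^4q^{\max(4-2s,0)}\le C(\mu^2+n^{-1}+q^{-2s}).$$
The last step uses $\delta_n^4\le n^{-1}$ when $s\ge2$, and $q\delta_n\le1$ when $s<2$. The indices $|l|>q$ contribute $\sum_{|l|>q}[m]_l^2\le Cq^{-2s}\le Cn^{-\kappa}$.

Combining (F5), (A.5) and (A.6), we conclude that
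$$E\Big[\int_\Omega|\widetilde m-m|^2\,\Big|\,\mathcal F\Big]\le C\big(\|D\|_a^2+\mu^2+n^{-\kappa}\big).$$
Taking the real part and projecting cannot increase the error. Theorem 1 completes the proof. ∎

The lower bounds use one error density and one family of bumps.

**Lemma 4.** *There is an even density $f_0$, supported in $[-1/8,1/8]$ and bounded away from zero near the origin, whose characteristic function satisfies*
$$\varphi_0(\omega)\ge c(1+|\omega|)^{-a},\qquad|\varphi_0^{(i)}(\omega)|\le C_i(1+|\omega|)^{-a-i},\quad i\ge0.$$
*If $a>3/2$, then $\sqrt{f_0}\in H^1$.*

**Proof.** Let $\Gamma$ be the symmetrized gamma density with characteristic function $(1+\omega^2)^{-a/2}$. It is bounded away from zero on compact sets, and belongs to $H^1$ if $a>3/2$. Let $v=v_0*v_0$, where $v_0\ge0$ is even, smooth, nonzero and supported in $[-1/16,1/16]$. Take $f_0$ proportional to $\Gamma v^2$.

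Then $\varphi_0$ is proportional to the convolution of $(1+\omega^2)^{-a/2}$ with the nonnegative Schwartz function $(v^2)^{\rm ft}$. The bounds follow from $1+|x+y|\le(1+|x|)(1+|y|)$. The last claim holds because $\sqrt{f_0}$ is proportional to $v\sqrt\Gamma$. ∎

Fix integers $P\ge\gamma\lceil\beta\rceil$ and $p\ge a+P+2$. Let $b_0$ be smooth, nonzero and supported in $(0,2^{-p})$, with $|b_0|\le1$. Define $b$ by
$$b^{\rm ft}(\xi)=b_0^{\rm ft}(\xi)\prod_{j=0}^{p-1}\big(1-e^{-i2^{j-p}\xi}\big).$$
Thus $b$ is a sum of disjoint translates of $b_0$ in $(0,1)$, with the Prouhet–Thue–Morse signs. For any smooth odd function $G$, the same product formula links $G\circ b$ to $G\circ b_0$. Hence
$$|(G\circ b)^{\rm ft}(\xi)|\le C\min(1,|\xi|^p)\,|(G\circ b_0)^{\rm ft}(\xi)|. \tag{A.7}$$
For an integer $J\ge1$, a real $k\ge8J$ and $\sigma\in\{-1,1\}^J$, put $b_\sigma(x)=\sum_{j=0}^{J-1}\sigma_jb(kx-j)$. This function is supported in $[0,1/8]$, and
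$$\|b_\sigma\|_s^2\le CJk^{2s-1}. \tag{A.8}$$
For integer orders (A.8) follows from the disjoint supports, and for other orders by interpolation.

Let $U_*$ be smooth and nondecreasing on $[0,1]$ and zero on $[1/4,3/4]$, with range containing every point within distance 1 of $\mathcal H$. Put
$$U_\theta(w)=U_*(w)+\theta(w-1/2),\qquad0<\theta\le1.$$
From now on $\tilde t$ is uniform and $c_0\in(0,1]$ is a small constant. The constants $C$ below depend on neither $c_0$ nor $L$, so the models constructed satisfy our conditions once $L$ is large. Recall that the squared Hellinger distance is subadditive over independent observations and is at most the $\chi^2$ divergence.

**Proof of Theorem 3(a).** Take $U=U_1$, $\eta\sim f_0$ and $m=Ab_\sigma$, where
$$J=\lceil N^{1/(2r+1)}\rceil,\qquad k=8J,\qquad A=c_0k^{-s}.$$
By (A.8) these models lie in $\mathcal P_1\subset\mathcal P_0$. The law of $\mathcal V$ does not depend on $\sigma$.

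Let $\mathfrak n$ be the standard normal density, and put $G_y(x)=\mathfrak n(y-Ax)-\mathfrak n(y+Ax)$, which is odd in $x$. For neighbors differing in coordinate $j$, the conditional densities of $Y$ at $y$, given $U(\tilde t)=z$, differ by $\pm\{(G_y\circ b)(k\cdot-j)*f_0\}(z)$. By Plancherel's identity, (A.7) and Lemma 4, the integral over $z$ of the square of this difference is at most
$$Ck^{-2a-1}\|G_y\circ b_0\|_0^2\le CA^2k^{-2a-1}\sup_{|x|\le1}\mathfrak n'(y+x)^2 .$$
Each conditional density is at least $\inf_{|x|\le1}\mathfrak n(y+x)$, and the ratio of the supremum to this infimum is integrable in $y$. Since $U_1'\ge1$, the squared Hellinger distance for the full data is at most $CNA^2k^{-2a-1}\le Cc_0^2\le1$. By (F6), the risk is at least $cJA^2/k\ge cN^{-2s/(2r+1)}$. ∎

**Proof of Theorem 3(b).** Let $B_0$ be a constant bounding all the regression functions below. Given $(t,\tilde t)$, let $Y=\pm B_0$ with probabilities $\{1\pm m(t)/B_0\}/2$. Then the law of $\mathcal S$ depends only on $M\circ U$. We construct models that share this function, so the bounds hold for every $N$.

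*Step 1: a perturbation of $m$ that acts as a change of variable.* Take $\eta\sim f_0$ and define $B$ by $B^{\rm ft}(\xi)=b^{\rm ft}(\xi)k^a\varphi_0(k\xi)$, so that $b(k\cdot)*f_0=k^{-a}B(k\cdot)$. By Lemma 4, the $i$th derivative of $k^a\varphi_0(k\xi)$ is at most $C|\xi|^{-a-i}$ in absolute value. The Schwartz function $b^{\rm ft}$ vanishes to order $p\ge a+P+2$ at zero. Thus, for each $i$, the first $P+2$ derivatives of $\xi^iB^{\rm ft}(\xi)$ and the function itself are integrable uniformly in $k$. It follows that $|B^{(i)}(x)|\le C_i(1+|x|)^{-P-2}$, and that $S_\sigma=\sum_j\sigma_jB(\cdot-j)$ satisfies
$$|S_\sigma^{(i)}(x)|\le C_i\{1+\operatorname{dist}(x,[0,J])\}^{-P}. \tag{A.9}$$

Let $m_\bullet$ be smooth and supported in $[-3/4,3/4]$, with $m_\bullet(x)=x$ on $[-1/2,1/2]$. Then $M_\bullet=m_\bullet*f_0$ equals the identity on $[-3/8,3/8]$. For $0<\alpha\le8c_0/k$, put
$$m_\sigma=m_\bullet+\alpha k^ab_\sigma,\qquad\Phi_\sigma(z)=z+\alpha S_\sigma(kz).$$
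For small $c_0$ we have $1/2\le\Phi_\sigma'\le3/2$. Also $\Phi_\sigma$ is the identity outside $[-1/4,1/4]$, so it maps that interval onto itself. Therefore
$$M_\sigma:=m_\sigma*f_0=M_\bullet+\alpha S_\sigma(k\cdot)=M_\bullet\circ\Phi_\sigma, \tag{A.10}$$
and $M_\sigma$ vanishes outside $[-1,1]$.

*Step 2: the cost of not knowing $U$.* Let $J=\lceil n^{1/(2\gamma+1)}\rceil$ and $\alpha=c_0J^{-\gamma}$. Take
$$k=8J\ \text{ for }\mathcal P_1,\qquad k=8J^{(2\gamma-1)/(2r-1)}\ \text{ for }\mathcal P_0 .$$
In both cases $8J\le k\le8J^\gamma$, so $\alpha\le8c_0/k$. Set $\theta=8J/k$, and pair $m_\sigma$ with the calibration function $V_\sigma=\Phi_\sigma^{-1}\circ U_\theta$. By (A.10), $M_\sigma\circ V_\sigma=M_\bullet\circ U_\theta$ for every $\sigma$.

We check that these models belong to the class. By (A.8), $\|m_\sigma-m_\bullet\|_s^2\le C\alpha^2Jk^{2r-1}\le C$. The function $V_\sigma$ has the same range as $U_\theta$, and $V_\sigma'\ge2\theta/3$. In the case of $\mathcal P_1$ we have $\theta=1$, which gives the slope condition.

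To bound the Hölder norm, let $X_\sigma$ be the inverse of $x\mapsto x+\alpha kS_\sigma(x)$. Then
$$V_\sigma-U_\theta=-\alpha\,(S_\sigma\circ X_\sigma)(kU_\theta).$$
Each derivative of $X_\sigma$ of positive order is uniformly bounded, and $|X_\sigma(y)-y|\le C$. So $S_\sigma\circ X_\sigma$ also satisfies (A.9). Let $0\le i\le\lceil\beta\rceil$.

On $[1/4,3/4]$, $kU_\theta$ is linear with slope $8J$, so the $i$th derivative of $V_\sigma-U_\theta$ is at most $C\alpha J^i$ in absolute value. Elsewhere $|kU_\theta|\ge2J$, and (A.9) bounds this derivative by $C\alpha k^iJ^{-P}\le C\alpha$. Interpolating between consecutive derivatives gives $\|V_\sigma-U_\theta\|_{C^\beta}\le C\alpha J^\beta\le C$.

Now let $\sigma$ and $\sigma'$ differ only in coordinate $j$. Since $\Phi_\sigma\circ V_\sigma=\Phi_{\sigma'}\circ V_{\sigma'}$,
$$\tfrac12|V_\sigma-V_{\sigma'}|\le|\Phi_{\sigma'}\circ V_\sigma-\Phi_\sigma\circ V_\sigma|=2\alpha|B(kV_\sigma-j)|.$$
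A change of variables gives $\|V_\sigma-V_{\sigma'}\|^2\le C\alpha^2/(k\theta)\le C\alpha^2/J$. Since $\sqrt{f_0}\in H^1$, the squared Hellinger distance between the laws of $\mathcal V$ is at most
$$n\,\|(\sqrt{f_0})'\|_0^2\,\|V_\sigma-V_{\sigma'}\|^2\le Cn\alpha^2/J\le Cc_0^2\le1. \tag{A.11}$$
By (F6), the risk is at least $c\alpha^2Jk^{2a-1}$. For $\mathcal P_1$ this is of order $J^{-2(\gamma-a)}\asymp n^{-2(\gamma-a)/(2\gamma+1)}$. For $\mathcal P_0$ it is of order $k^{-2s}\asymp n^{-\kappa_0}$.

*Step 3: the cost of not knowing the error law.* It remains to prove $R_1\ge cn^{-s/a}$. We adapt the two-point idea of Neumann (1997). The minimax risk is nonincreasing in $n$, so we may take $n$ large.

Let $U=U_1$ and $k=n^{1/(2a)}$. Let $v_1$ be even, smooth, nonzero and supported where $f_0$ is bounded away from zero. Put
$$u(x)=k^{-2}\{v_1(x)\cos kx\}'',\qquad f_1=f_0+c_0n^{-1/2}u .$$
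The function $u$ is even and bounded, and integrates to zero. Moreover $\int|u^{\rm ft}|^4\ge c$, and $|u^{\rm ft}(\omega)|\le C_d(1+||\omega|-k|)^{-d}$ for every $d>0$. In particular, $n^{-1/2}|u^{\rm ft}(\omega)|\le C(1+|\omega|)^{-a}$. So, for small $c_0$, $f_1$ is an even density satisfying (A4).

Pair the error densities $f_0$ and $f_1$, respectively, with
$$m^{(0)}=k^{a-s}u*f_1,\qquad m^{(1)}=k^{a-s}u*f_0 .$$
Both models have the same $M=k^{a-s}u*f_0*f_1$, supported in $[-3/8,3/8]$. Also
$$\|m^{(i)}\|_s^2\le Ck^{2a-2s}\int|u^{\rm ft}(\omega)|^2(1+|\omega|)^{2s-2a}d\omega\le C.$$
The squared Hellinger distance between the laws of $\mathcal V$ is at most $c_0^2\int u^2/f_0\le1$. Finally, $m^{(0)}-m^{(1)}=c_0k^{-s}u*u$ has squared norm at least $cn^{-s/a}$. Applying (F6) with $J=1$ completes the proof. ∎

Corollary 1 follows directly from Theorems 2 and 3 and (1.2).

**Proof of Theorem 4.** Use the two-valued response and Step 1 above, with
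$$J=\lceil n^{1/(2r)}\rceil,\qquad k=8J,\qquad\alpha=c_0J^{-r},\qquad\sigma=(1,\dots,1).$$
By (A.8), the model with $(m,U)=(m_\sigma,U_1)$ lies in $\mathcal P_1(s,\beta)$. By (A.9), $\|\Phi_\sigma\circ U_1-U_1\|_{C^r}\le C\alpha k^r\le C$. So the model with $(m,U)=(m_\bullet,\Phi_\sigma\circ U_1)$ lies in $\mathcal P_1(\beta-a,r)$.

By (A.10), the two models give $\mathcal S$ the same law. As in (A.11), the squared Hellinger distance between their laws of $\mathcal V$ is at most $Cn\alpha^2\le1$. Since $\|m_\sigma-m_\bullet\|_0^2\asymp\alpha^2k^{2a}\asymp n^{-s/r}$, (F6) gives the first claim.

For $N\ge n^2$, Theorem 2 bounds both minimax risks by $Cn^{-\kappa'}$, where
$$\kappa'=\min\Big\{\frac{4s}{2r+1},\ \frac{2(\beta-a)}{2\beta+1},\ \frac sa\Big\}.$$
The first and third terms exceed $s/r$. The second does so exactly when $\beta>r+s/(2a)$. ∎
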